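# Exact adaptive posterior rates for a Dirichlet process mixture model on the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a Dirichlet process mixture of mixtures of Dirichlet densities on the $d$-dimensional simplex whose posterior contracts at the minimax Hellinger rate $n^{-\alpha/(2\alpha+d)}$, with no logarithmic factor, for every $\alpha>0$. The prior depends on neither $n$ nor $\alpha$. The true density is assumed to be the product of a strictly positive $\alpha$-Hölder function and an unknown Dirichlet density, so it may vanish or diverge at the boundary. For the earlier prior of Barrientos, Jara and Wehrhahn, with base density bounded away from zero, we obtain the rate $(\log n/n)^{\alpha/(2\alpha+d)}$ at strictly positive $\alpha$-Hölder densities with $\alpha\le1$. We show that this rate cannot be improved when $\alpha<1$.

**Keywords:** Compositional data, Bayesian nonparametrics, Adaptation, Bernstein–Durrmeyer operator.

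## 1 Introduction

Mixtures of Dirichlet densities are a natural model for data in the simplex $\Delta_d=\{\mathbf y\in[0,1]^d:\sum_{i=1}^d y_i\le1\}$. Petrone (1999) introduced random Bernstein polynomials for $d=1$, and Barrientos et al. (2015) extended them to $\Delta_d$. The posterior rates obtained for these priors over Hölder classes are polynomially slower than the minimax rate $n^{-\alpha/(2\alpha+d)}$. Kruijer & van der Vaart (2008) improved the rate by grouping neighbouring components. Barrientos, Jara & Wehrhahn (2016), hereafter BJW, carried that construction over to the simplex. Their main theorem gives the Hellinger rate

$$
n^{-\alpha/(2\alpha+d)}(\log n)^{(4\alpha+d)/(4\alpha+2d)} \tag{1}
$$

for strictly positive $\alpha$-Hölder densities with $0<\alpha\le1$.

Other mixture priors adapt to higher smoothness, but the known rates keep a logarithmic factor. This is so for the beta mixtures of Rousseau (2010), who also allows zeros of integer order at the endpoints of $[0,1]$, and for the normal mixtures of Shen et al. (2013). Adaptation without a logarithm has been obtained with priors on series expansions. Gao & Zhou (2016) treat univariate log-densities of Sobolev smoothness $\alpha>1/2$, with a prior that depends on a bound for the Sobolev norm. Norets & Petterson (2026) treat multivariate and conditional densities with squared polynomial series. Their prior depends on $n$, and their exact adaptive rate holds on a compact range of smoothness above a dimension-dependent threshold. We know of no Dirichlet process mixture that has been shown to adapt over Hölder classes at the exact rate.

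We give such a mixture. A single prior attains the rate $n^{-\alpha/(2\alpha+d)}$ for all $\alpha>0$ and all $d$, at every density of the form $h\cdot\mathrm{dir}(\cdot\mid\mathbf a_0)$ with $h$ strictly positive and $\alpha$-Hölder and $\mathbf a_0\in(0,\infty)^{d+1}$ unknown. Compared with (1), this removes the logarithm and the restriction $\alpha\le1$, and it allows zeros and poles on the boundary. Zeros in the interior are not covered. A change of prior is necessary. For the BJW prior, with base density bounded away from zero, we improve (1) by a factor $\sqrt{\log n}$ and prove that the remaining logarithm cannot be removed when $\alpha<1$.

Two features of the new model are responsible for the exact rate. First, each observation has its own polynomial degree, drawn from a heavy-tailed law. The resulting kernel inverts a differential operator, as a Matérn kernel does in Euclidean space. Second, the total mass of the Dirichlet process is proportional to the number $m^d$ of groups. Together these give a prior mass of $e^{-Cm^d}$, in place of the usual $e^{-Cm^d\log m}$, to a neighbourhood of radius of order $m^{-\alpha}$ of the truth.

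## 2 The mixture model and its properties

Write $y_{d+1}=1-\sum_{i\le d}y_i$. For $\mathbf a\in(0,\infty)^{d+1}$, let $\nu_{\mathbf a}$ be the Dirichlet distribution, let $w_{\mathbf a}=\mathrm{dir}(\cdot\mid\mathbf a)$ be its density, and put $A=\sum_i a_i$. We write $(x)_k$ for the rising factorial and $|\mathbf z|$ for the sum of the entries of an integer vector.

Given positive integers $s$ and $t$, put $b=(A-s)/2+t\sqrt{-1}$ and define a law on $\{0,1,\dots\}$ by

$$
q(k)=\frac{|\Gamma(b+s)|^2}{\Gamma(A)\Gamma(s)}\,\frac{|(b)_k|^2}{k!\,(A)_k}. \tag{2}
$$

This is the distribution studied by Rodríguez-Avi et al. (2004). Its successive ratios are

$$
\frac{q(k+1)}{q(k)}=\frac{\{k+(A-s)/2\}^2+t^2}{(k+1)(k+A)},
$$

and $q(k)$ decays like $k^{-s-1}$. Our kernel is the mixture of Dirichlet densities

$$
\mathcal K(\mathbf y\mid\boldsymbol\theta)=\sum_{k\ge0}q(k)\sum_{\mathbf z\in\mathbb N_0^{d+1},\,|\mathbf z|=k}\mathrm{Mult}(\mathbf z\mid k,\boldsymbol\theta)\,\mathrm{dir}(\mathbf y\mid\mathbf a+\mathbf z),
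$$

where $\mathrm{Mult}$ is the multinomial probability function. Kernels of this form, with other laws for $k$, arise as Wright–Fisher transition densities; see Griffiths & Spanò (2013).

As in Kruijer & van der Vaart (2008) and BJW, we group the locations $\boldsymbol\theta$ into cells. Define

$$
\Psi(\mathbf x)_i=\sin^2(x_i/2)\prod_{r<i}\cos^2(x_r/2),\qquad i=1,\dots,d.
$$

The map $\Psi$ is a bijection from $(0,\pi)^d$ onto the interior of $\Delta_d$. The $m^d$ cells

$$
B_{\mathbf j}=\Psi\Big(\prod_{i=1}^d\big((j_i-1)\pi/m,\;j_i\pi/m\big)\Big),\qquad \mathbf j\in\{1,\dots,m\}^d,
$$

partition $\Delta_d$ up to a null set. With $\xi=(m,s,t,\mathbf a)$, the model for the density is

$$
p_{\xi,G}(\mathbf y)=\sum_{\mathbf j}G(B_{\mathbf j})\int\mathcal K(\mathbf y\mid\boldsymbol\theta)\,\nu_{\mathbf a}(d\boldsymbol\theta\mid B_{\mathbf j}). \tag{3}
$$

Thus an observation is generated by drawing a location from $G$, redrawing it within its cell, and then drawing a degree, a multinomial vector and a Dirichlet vector.

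The prior $\Pi$ is given by

$$
G\mid\xi\sim DP(Mm^d\,\nu_{\mathbf a}),\qquad m\sim\rho, \tag{4}
$$

where $M>0$ is fixed and, for some positive constants,

$$
\rho_1e^{-\beta_1m^d}\le\rho(m)\le\rho_2e^{-\beta_2m^d},\qquad m\ge1. \tag{5}
$$

Given $m$, the remaining hyperparameters are independent. The integers $s$ and $t$ are uniform on $\{1,\dots,m\}$, and each $a_i$ is uniform on $\{2^{-m}r:r=1,\dots,m2^m\}$. Condition (5) is the one used by BJW, whose degree is $m^2$.

Let $\mathbb P_l$ be the space of polynomials of total degree at most $l$. For $\alpha>0$ and $R>1$, let $\mathcal F(\alpha,R)$ be the set of probability densities $f=h\,w_{\mathbf a_0}$ such that

$$
\mathbf a_0\in[R^{-1},R]^{d+1},\qquad R^{-1}\le h\le R,\qquad \inf_{P\in\mathbb P_l}\|h-P\|_\infty\le R\,l^{-\alpha}\quad(l\ge1).
$$

A function on $\Delta_d$ is $\alpha$-Hölder if its derivatives of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$. By the Whitney extension theorem and Jackson's theorem on a cube, such a function is within $Cl^{-\alpha}$ of $\mathbb P_l$. Hence every density $h\,w_{\mathbf a_0}$ with $h$ strictly positive and $\alpha$-Hölder lies in some $\mathcal F(\alpha,R)$. The choice $\mathbf a_0=(1,\dots,1)$ with $\alpha\le1$ gives the densities considered by BJW.

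Write $H^2(p,f)=\int(\sqrt p-\sqrt f)^2$ and $\chi^2(f,p)=\int(f-p)^2/p$. Let $E_f$ denote expectation when $\mathbf y_1,\dots,\mathbf y_n$ are independent with density $f$. The first theorem gives both the order of approximation of (3) and the prior probability of achieving it.

**Theorem 1.** *Let $\alpha>0$ and $R>1$. There are constants $C$ and $m_0$ such that, for every $f\in\mathcal F(\alpha,R)$ and $m\ge m_0$, some $\xi=(m,s,t,\mathbf a)$ in the support of the prior satisfies*

$$
\Pi\big\{\chi^2(f,p_{\xi,G})\le Cm^{-2\alpha}\,\big|\,\xi\big\}\ge\exp(-Cm^d).
$$

The main result is the following.

**Theorem 2.** *Let $\Pi$ be the prior above, let $\alpha>0$ and $R>1$, and put $\epsilon_n=n^{-\alpha/(2\alpha+d)}$. There is a constant $C$ such that, for all $n\ge1$,*

$$
\sup_{f\in\mathcal F(\alpha,R)}E_f\,\Pi\big\{H(p,f)\ge C\epsilon_n\mid\mathbf y_1,\dots,\mathbf y_n\big\}\le Ce^{-n\epsilon_n^2}.
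$$

*Moreover, the posterior mean $\hat p_n$ satisfies $\sup_{f\in\mathcal F(\alpha,R)}E_fH^2(\hat p_n,f)\le C\epsilon_n^2$.*

The class $\mathcal F(\alpha,R)$ contains all densities in a small $\alpha$-Hölder ball around the uniform density. The classical minimax lower bound for such a ball is of order $\epsilon_n$ (see Yang & Barron, 1999), so Theorem 2 is optimal up to the constant.

We now recall the BJW prior. Let $\mathcal J_m=\{\mathbf j\in\mathbb N^d:|\mathbf j|\le m+d-1\}$ and $\tilde B_{\mathbf j}=\prod_i((j_i-1)/m,j_i/m]$. For $\mathbf l\in\mathbb N^d$, put $\pi_{\mathbf l}=\mathrm{dir}(\cdot\mid\mathbf l,m^2+d-|\mathbf l|)$ if $|\mathbf l|\le m^2+d-1$, and let $\pi_{\mathbf l}$ be the uniform density otherwise. Their model is

$$
\tilde p_{m,G}=\sum_{\mathbf j\in\mathcal J_m}G(\tilde B_{\mathbf j})\,\psi_{\mathbf j},\qquad \psi_{\mathbf j}=m^{-d}\sum_{\mathbf l:\,\lceil\mathbf l/m\rceil=\mathbf j}\pi_{\mathbf l}.
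$$

Here $m\sim\rho$ satisfies (5) and, independently, $G\sim DP(MG_0)$ with fixed $M>0$ and $G_0$. Denote this prior by $\tilde\Pi$. BJW ask that $G_0$ have a strictly positive density; we take it to be bounded away from zero.

**Theorem 3.** *Suppose that $G_0$ has a density on $\Delta_d$ that is bounded away from zero, and put $\delta_n=(\log n/n)^{\alpha/(2\alpha+d)}$.*

*(i) If $0<\alpha\le1$ and $f$ is a strictly positive $\alpha$-Hölder density, then for some $C$,*

$$
E_f\,\tilde\Pi\{H(p,f)\ge C\delta_n\mid\mathbf y_1,\dots,\mathbf y_n\}\to0.
$$

*(ii) If $0<\alpha<1$, there are a strictly positive $\alpha$-Hölder density $f$ and a constant $c>0$ such that*

$$
E_f\,\tilde\Pi\{H(p,f)\le c\,\delta_n\mid\mathbf y_1,\dots,\mathbf y_n\}\to0.
$$

Part (i) parallels the gain of $\sqrt{\log n}$ obtained by Walker et al. (2007) for univariate Bernstein priors. At the density in part (ii), the posterior under $\Pi$ contracts strictly faster than the posterior under $\tilde\Pi$.

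## 3 Proofs

The positive constants $c$ and $C$ may change from line to line. In Sections 3.1 and 3.2 they depend only on $d$, $\alpha$, $R$ and the constants of the prior. In Section 3.3 they may also depend on $f$ and $G_0$.

### 3.1 Proof of Theorem 1

Throughout this section,

$$
\mathbf a\in[R^{-1},2R]^{d+1},\qquad s=\lfloor\alpha/2\rfloor+1.
$$

We write $\|\cdot\|_{r,\mathbf a}$ for the norm of $L_r(\nu_{\mathbf a})$. A *step function* is a function that is constant on each cell $B_{\mathbf j}$; we identify it with a vector in $\mathbb R^N$, where $N=m^d$.

Define the Bernstein–Durrmeyer operators and their mixture by

$$
D_kg(\mathbf y)=\sum_{|\mathbf z|=k}\mathrm{Mult}(\mathbf z\mid k,\mathbf y)\int g\,d\nu_{\mathbf a+\mathbf z},\qquad K=\sum_{k\ge0}q(k)D_k.
$$

By conjugacy, $w_{\mathbf a}(\boldsymbol\theta)\,\mathrm{Mult}(\mathbf z\mid k,\boldsymbol\theta)=c_{\mathbf z}\,w_{\mathbf a+\mathbf z}(\boldsymbol\theta)$ for constants $c_{\mathbf z}$. It follows that $D_k$ and $K$ are self-adjoint Markov operators on $L_2(\nu_{\mathbf a})$, and that

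$$
p_{\xi,G}=w_{\mathbf a}\,Kg_G,\qquad g_G=\sum_{\mathbf j}\frac{G(B_{\mathbf j})}{\nu_{\mathbf a}(B_{\mathbf j})}\mathbb I_{B_{\mathbf j}}. \tag{6}
$$

Let $V_l$ be the orthogonal complement of $\mathbb P_{l-1}$ in $\mathbb P_l$. The spaces $V_l$ together span a dense subspace of $L_2(\nu_{\mathbf a})$. With the convention $\partial_{d+1}=0$, put

$$
L=-\sum_{1\le i<j\le d+1}y_iy_j(\partial_i-\partial_j)^2-\sum_{i=1}^d(a_i-Ay_i)\partial_i .
$$

It is classical that $L$ acts on $V_l$ as multiplication by $\mu_l=l(l+A-1)$ (Dunkl & Xu, 2014, Section 5.3).

**Lemma 1.** *(a) The operator $K$ acts on $V_l$ as multiplication by a number $\kappa_l$ with $0<\kappa_l\le C\{t/(l+1)\}^{2s}$.*

*(b) There is a real polynomial $Q(x)=1+\sum_{r=1}^s\gamma_rx^r$, with $|\gamma_r|\le\binom sr t^{-2r}$, such that $KQ(L)P=P$ for every polynomial $P$.*

*(c) For $P\in\mathbb P_l$, $\|LP\|_\infty\le Cl^2\|P\|_\infty$.*

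*Proof.* The moments of the Dirichlet law and the factorial moments of the multinomial law show that $D_k$ maps a monomial of degree $l$ to $\lambda_{k,l}$ times itself plus an element of $\mathbb P_{l-1}$, where

$$
\lambda_{k,l}=\frac{k(k-1)\cdots(k-l+1)}{(A+k)_l}.
$$

Being self-adjoint, $D_k$ acts on $V_l$ as multiplication by $\lambda_{k,l}$; this goes back to Derriennic (1985) in the unweighted case.

Gauss's formula states that

$$
\sum_{k\ge0}\frac{(u)_k(v)_k}{k!\,(x)_k}=\frac{\Gamma(x)\Gamma(x-u-v)}{\Gamma(x-u)\Gamma(x-v)}\qquad\text{if }\mathrm{Re}(x-u-v)>0.
$$

Take $(u,v,x)=(b+l,\bar b+l,A+2l)$, for which $x-u-v=s$. This gives

$$
\sum_{k\ge l}\frac{|(b)_k|^2}{(k-l)!\,(A)_{k+l}}=\frac{|(b)_l|^2\,\Gamma(A)\Gamma(s)}{|\Gamma(b+s+l)|^2}.
$$

The case $l=0$ confirms that (2) sums to one. In general we obtain

$$
\kappa_l=\sum_kq(k)\lambda_{k,l}=\frac{|(b)_l|^2}{|(b+s)_l|^2}=\frac{|(b)_s|^2}{|(b+l)_s|^2}.
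$$

For $0\le r<s$ we have $|b+r|\le Ct$ and $|b+l+r|\ge\max(1,l-s/2)\ge c(l+1)$. This proves (a).

The numbers $b+r$ and $\bar b+s-1-r$ have sum $A-1$, and their product $\zeta_r$ satisfies $|\zeta_r|\ge t^2$. Therefore

$$
\frac1{\kappa_l}=\prod_{r=0}^{s-1}\frac{(l+b+r)(l+\bar b+s-1-r)}{\zeta_r}=\prod_{r=0}^{s-1}\Big(1+\frac{\mu_l}{\zeta_r}\Big).
$$

The polynomial $Q(x)=\prod_r(1+x/\zeta_r)$ is real at every $\mu_l$, so it has real coefficients. This proves (b).

For (c), restrict $P$ to a chord of $\Delta_d$ on which only $y_i$ and $y_j$ vary, and call the restriction $p(u)$, where $u=y_i/(y_i+y_j)\in[0,1]$. With $u=\sin^2(x/2)$ and $T(x)=p(u)$,

$$
y_iy_j(\partial_i-\partial_j)^2P=u(1-u)p''(u)=T''(x)-\tfrac12p'(u)\cos x .
$$

The inequalities of Bernstein and Markov bound this by $2l^2\|P\|_\infty$ in absolute value. Next, let $\mathbf e_1,\dots,\mathbf e_d$ and $\mathbf e_{d+1}=\mathbf 0$ be the vertices of $\Delta_d$. The first-order part of $-LP$ equals $\sum_{j\le d+1}a_j(\mathbf e_j-\mathbf y)\cdot\nabla P$. Markov's inequality on the segments from $\mathbf y$ to the vertices bounds it by $2Al^2\|P\|_\infty$. ∎

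The next lemma replaces a polynomial by a step function with the same moments. Its proof adapts the maximal function argument of Dai (2006) and the duality argument of Mhaskar et al. (2001).

**Lemma 2.** *(a) $\prod_{\mathbf j}\{N\nu_{\mathbf a}(B_{\mathbf j})\}\ge e^{-CN}$.*

*(b) There is $\delta_0>0$ such that, if $1\le l\le\delta_0m$ and $g_0\in\mathbb P_l$, then some step function $g$ satisfies*

$$
\|g-g_0\|_\infty\le C\frac lm\|g_0\|_\infty,\qquad \int(g-g_0)P\,d\nu_{\mathbf a}=0\quad\text{for all }P\in\mathbb P_l.
$$

*Proof.* Put $a_i'=\sum_{r>i}a_r$. By the stick-breaking representation of the Dirichlet law, $\nu_{\mathbf a}$ is the image under $\Psi$ of the probability measure $\omega$ on the torus $(\mathbb R/2\pi\mathbb Z)^d$ with density proportional to

$$
\prod_i|\sin(x_i/2)|^{2a_i-1}\,|\cos(x_i/2)|^{2a_i'-1}.
$$

Let $|\mathbf x-\mathbf u|$ denote the maximum distance on the torus, and let $\omega(\mathbf x,r)$ be the measure of the ball with centre $\mathbf x$ and radius $r$. All exponents lie in a fixed compact subset of $(-1,\infty)$. Hence, uniformly in $\mathbf a$, $\mathbf x$ and $0<r\le\pi$,

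$$
\omega(\mathbf x,r)\asymp r^d\prod_i\big(|\sin(x_i/2)|+r\big)^{2a_i-1}\big(|\cos(x_i/2)|+r\big)^{2a_i'-1}.
$$

In particular, $N\nu_{\mathbf a}(B_{\mathbf j})\ge c\prod_i\{j_i(m+1-j_i)/m^2\}^{C}$. Part (a) follows because $\sum_{j\le m}\log(m/j)\le m$.

The same estimate gives the doubling property $\omega(\mathbf x,2r)\le C_*\,\omega(\mathbf x,r)$. Fix $\gamma$ with $2^\gamma\ge2C_*$. Let $P\in\mathbb P_l$ with $l\le m$. Then $T=P\circ\Psi$ is a trigonometric polynomial of degree at most $l$ in each variable. Put

$$
T^*(\mathbf x)=\max_{\mathbf u}|T(\mathbf u)|\,(1+l|\mathbf x-\mathbf u|)^{-\gamma},
$$

and note that $T^*(\mathbf u)\le(1+l|\mathbf x-\mathbf u|)^\gamma\,T^*(\mathbf x)$.

Let $\Lambda$ be a Schwartz function whose Fourier transform equals one on $[-1,1]^d$. Then $\nabla T(\mathbf x)=l\int_{\mathbb R^d}T(\mathbf x-\mathbf u/l)\nabla\Lambda(\mathbf u)\,d\mathbf u$, so $|\nabla T|\le Cl\,T^*$. Consequently,

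$$
|T(\mathbf x)-T(\mathbf u)|\le Cl\,|\mathbf x-\mathbf u|\,T^*(\mathbf x)\qquad\text{if }|\mathbf x-\mathbf u|\le\pi/l. \tag{7}
$$

Given $\mathbf x$, let $\mathbf u$ attain the maximum in $T^*(\mathbf x)$. Then $T^*(\mathbf u)=|T(\mathbf u)|$. By (7), $|T|\ge|T(\mathbf u)|/2$ on the ball with centre $\mathbf u$ and radius $c/l$. Averaging over this ball and using the doubling property gives

$$
T^*(\mathbf x)\le C\int\frac{|T(\mathbf v)|\,(1+l|\mathbf x-\mathbf v|)^{-\gamma}}{\omega(\mathbf v,1/l)}\,d\omega(\mathbf v).
$$

A sum over dyadic annuli and the choice of $\gamma$ give $\int(1+l|\mathbf x-\mathbf v|)^{-\gamma}d\omega(\mathbf x)\le C\omega(\mathbf v,1/l)$. Thus $\int T^*d\omega\le C\int|T|\,d\omega$.

Let $\mathcal A$ be the operator that averages over each cell with respect to $\nu_{\mathbf a}$. By (7), $|P-\mathcal AP|\circ\Psi\le C(l/m)T^*$ almost everywhere. Since also $T^*\le\|P\|_\infty$,

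$$
\|P-\mathcal AP\|_{1,\mathbf a}\le C\frac lm\|P\|_{1,\mathbf a},\qquad\|P-\mathcal AP\|_\infty\le C\frac lm\|P\|_\infty. \tag{8}
$$

For small $\delta_0$, the first inequality gives $\|\mathcal AP\|_{1,\mathbf a}\ge\|P\|_{1,\mathbf a}/2$ on $\mathbb P_l$. Hence

$$
\mathcal AP\mapsto\int(g_0-\mathcal Ag_0)P\,d\nu_{\mathbf a}
$$

is a well-defined linear functional on $\mathcal A\mathbb P_l$, whose norm with respect to $\|\cdot\|_{1,\mathbf a}$ is at most $2\|g_0-\mathcal Ag_0\|_\infty$. By the Hahn–Banach theorem it is represented by a step function $u$ with $\|u\|_\infty\le2\|g_0-\mathcal Ag_0\|_\infty$. Since $\int uP\,d\nu_{\mathbf a}=\int u\,\mathcal AP\,d\nu_{\mathbf a}$, the function $g=\mathcal Ag_0+u$ has the required moments. The second inequality in (8) gives the bound on $\|g-g_0\|_\infty$. ∎

We now prove the theorem. Let $f=h\,w_{\mathbf a_0}\in\mathcal F(\alpha,R)$, and put

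$$
\tau=1-\frac{\alpha}{2s}\in(0,1),\qquad t=\lceil m^\tau\rceil,\qquad a_i=2^{-m}\lceil2^ma_{0,i}\rceil.
$$

For large $m$, the value $\xi=(m,s,t,\mathbf a)$ is in the support of the prior and $\mathbf a\in[R^{-1},2R]^{d+1}$. Moreover,

$$
(t/m)^{2s}\le Cm^{-\alpha}. \tag{9}
$$

*Step 1: approximation by a positive step function.* As in Rousseau (2010), we correct the mixing density to cancel the bias of the kernel. Lemma 1(b) makes the correction exact on polynomials.

Let $\delta\le\min(\delta_0,1)$ be a small constant, and choose $l=2^J$ with $\delta m/2<l\le\delta m$. Let $P_i$ be a best uniform approximation of $h$ in $\mathbb P_{2^i}$, and put $P_{-1}=0$. Then $\|P_i-P_{i-1}\|_\infty\le C2^{-i\alpha}$ for $i\ge0$. For $1\le r\le s$ we have $2r-\alpha\le2r\tau$, so Lemma 1(c) gives

$$
\|L^rP_J\|_\infty\le C\sum_{i=0}^J2^{i(2r-\alpha)}\le Cl^{2r\tau}.
$$

Put $g_0=Q(L)P_J\in\mathbb P_l$. By Lemma 1(b), $Kg_0=P_J$ and

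$$
\|g_0-P_J\|_\infty\le C\sum_{r=1}^s(l^\tau/t)^{2r}\le C\delta^{2\tau}.
$$

Let $g$ be the step function given by Lemma 2(b). Then $\|g-h\|_\infty\le C\delta+C\delta^{2\tau}+Rl^{-\alpha}$, where $C$ does not depend on $\delta$. Fix $\delta$ small and then take $m_0$ large, so that this bound is at most $1/(2R)$. The function $g-g_0$ is bounded and orthogonal to $\mathbb P_l$. By Lemma 1(a) and (9), $\|K(g-g_0)\|_{2,\mathbf a}\le C(t/l)^{2s}\le Cm^{-\alpha}$. We conclude that

$$
\frac1{2R}\le g\le2R,\qquad\|Kg-h\|_{2,\mathbf a}\le Cm^{-\alpha}. \tag{10}
$$

*Step 2: the volume of the set of good step functions.* We pass from an entropy bound to a small-ball bound, in the spirit of Kuelbs & Li (1993). By Lemma 1(a) and (9), there is $\varepsilon=Cm^{-\alpha}$ such that

$$
\kappa_i\le\varepsilon\Big(\frac{m+1}{i+1}\Big)^{2s}\qquad\text{for all }i\ge0.
$$

Consider the image under $K$ of the unit ball of $L_2(\nu_{\mathbf a})$. Its component orthogonal to $\mathbb P_m$ has norm at most $\varepsilon$. Its component in $\mathbb P_m$ lies in the ellipsoid with semi-axes $\varepsilon\{(m+1)/(i+1)\}^{2s}\ge\varepsilon$ on $V_i$, for $0\le i\le m$. By comparison of volumes, the logarithm of the $\varepsilon$-covering number of this ellipsoid is at most

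$$
\sum_{i=0}^m\dim V_i\Big(\log3+2s\log\frac{m+1}{i+1}\Big)\le(\log3+2s)(m+1)^d,
$$

where we used $\dim V_i\le(m+1)^{d-1}$. Hence the unit ball can be split into at most $e^{CN}$ Borel sets whose images under $K$ have diameter at most $4\varepsilon$.

The cube of step functions $[0,1/(4R)]^N$ lies in the unit ball. One of the sets therefore meets the cube in a set $S$ of Lebesgue volume at least $(4R)^{-N}e^{-CN}$. Fix $u_0\in S$ and put $S'=g+S-u_0$. Then $S'$ has volume at least $e^{-CN}$. By (10), every $U\in S'$ satisfies

$$
\frac1{4R}\le U\le4R,\qquad\|KU-h\|_{2,\mathbf a}\le Cm^{-\alpha}. \tag{11}
$$

*Step 3: the prior probability of $S'$.* Put $c_{\mathbf j}=MN\nu_{\mathbf a}(B_{\mathbf j})$. Let $U$ be the step function whose values are independent gamma variables with shape and rate both equal to $c_{\mathbf j}$. By (4), (6) and the gamma representation of the Dirichlet law, $p_{\xi,G}$ has the law of $w_{\mathbf a}KU/Z$, where $Z=\int U\,d\nu_{\mathbf a}$.

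For $x>0$ we have $\Gamma(x+1)\le(x+1)^x$, and hence $x^x/\Gamma(x)\ge x/e$. On $[1/(4R),4R]^N$, the density of $U$ is therefore at least

$$
\prod_{\mathbf j}\frac{c_{\mathbf j}}{4eR}\exp\{-c_{\mathbf j}(4R+\log4R)\}\ge e^{-CN},
$$

by Lemma 2(a) and the identity $\sum_{\mathbf j}c_{\mathbf j}=MN$. Thus $U\in S'$ with probability at least $e^{-CN}$.

*Step 4: the divergence.* Let $\mathrm B$ denote the multivariate beta function. For large $m$,

$$
\Big\|\frac{w_{\mathbf a_0}}{w_{\mathbf a}}-1\Big\|_{2,\mathbf a}^2=\frac{\mathrm B(2\mathbf a_0-\mathbf a)\,\mathrm B(\mathbf a)}{\mathrm B(\mathbf a_0)^2}-1\le C2^{-m}.
$$

So $f_{\mathbf a}=f/w_{\mathbf a}$ satisfies $\|f_{\mathbf a}-h\|_{2,\mathbf a}\le Cm^{-\alpha}$ and $\int f_{\mathbf a}\,d\nu_{\mathbf a}=1$.

Let $U\in S'$. Since $K$ is a Markov operator, $KU$ and $Z=\int KU\,d\nu_{\mathbf a}$ take values in $[1/(4R),4R]$. By (11), $|Z-1|\le\|KU-f_{\mathbf a}\|_{2,\mathbf a}\le Cm^{-\alpha}$. Hence $v=KU/Z$ satisfies $v\ge(4R)^{-2}$ and $\|v-f_{\mathbf a}\|_{2,\mathbf a}\le Cm^{-\alpha}$. Therefore

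$$
\chi^2(f,w_{\mathbf a}v)=\int\frac{(f_{\mathbf a}-v)^2}{v}\,d\nu_{\mathbf a}\le Cm^{-2\alpha}.
$$

Together with Step 3, this proves Theorem 1. ∎

### 3.2 Proof of Theorem 2

We follow the prior mass and testing method of Ghosal et al. (2000). A global entropy bound would bring back a logarithm, so we bound the local entropy instead. The following lemma does so without any upper or lower bound on the densities of the model.

**Lemma 3.** *Let $f$ be an almost everywhere positive density, and let $W$ be a subspace of $L_1$ of dimension at most $N$. If $n\eta^2\ge128$, there is a test $\phi$ such that*

$$
E_f\phi\le2\cdot129^{N+1}e^{-n\eta^2/128},\qquad E_p(1-\phi)\le e^{-n\eta^2/128}
$$

*for every density $p\in W$ with $H(p,f)\ge\eta$.*

*Proof.* Independently replace each observation, with probability $1/2$, by a fresh draw from $f$. A sample from $p$ becomes a sample from $\bar p=(p+f)/2$, and a sample from $f$ keeps its law. Since $\sqrt{\bar p}+\sqrt f\le2(\sqrt p+\sqrt f)$, we have $H(\bar p,f)\ge H(p,f)/4$. It suffices to test $f$ against the densities $\bar p$ and then average over the randomization.

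Put $\Phi(u)=\int u^2/(f+|u|)$. This functional is convex and even, and $\|u\|_1-1\le\Phi(u)\le\|u\|_1$. For any two densities $\bar p$ and $\bar p'$ of the above form,

$$
\Phi(\bar p-f)\le4H^2(\bar p,f),\qquad H^2(\bar p,\bar p')\le\Phi(\bar p-\bar p'). \tag{12}
$$

The first inequality holds because $f+|\bar p-f|\ge\max(\bar p,f)\ge(\sqrt{\bar p}+\sqrt f)^2/4$. The second holds because $\bar p+\bar p'=2\min(\bar p,\bar p')+|\bar p-\bar p'|\ge f+|\bar p-\bar p'|$.

For $i\ge0$, put $r_i=2^i\eta/4$ and consider the shell of those $\bar p$ with $r_i\le H(\bar p,f)<2r_i$. The set $\{u\in W+\mathbb Rf:\Phi(u)\le16r_i^2\}$ is the unit ball of a norm on a space of dimension at most $N+1$. By (12), it contains $\bar p-f$ for every $\bar p$ in the shell. The shell therefore has a $1/64$-net for this norm with at most $129^{N+1}$ elements. By convexity, $\Phi(u/64)\le\Phi(u)/64$. So (12) shows that this is also an $r_i/2$-net for $H$.

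For any density $p_*$, there is a test of $f$ against $\{p':H(p',p_*)\le H(f,p_*)/2\}$ with both error probabilities at most $\exp\{-nH^2(f,p_*)/8\}$ (Ghosal & van der Vaart, 2017, Appendix D). Take the supremum of these tests over all the nets. The lemma follows from $\sum_{i\ge0}e^{-4^ix}\le2e^{-x}$ for $x\ge1$. ∎

The next lemma applies to both priors. For $\Pi$, there are $m^2(m2^m)^{d+1}\le e^{Cm}$ values of $\xi$ for each $m$. For $\tilde\Pi$, the only hyperparameter is $m$. In both cases, given the hyperparameter, the density lies in a linear space of dimension at most $m^d$.

**Lemma 4.** *Let $\Pi'$ be $\Pi$ or $\tilde\Pi$, and let $f$ be an almost everywhere positive density. Suppose that $n\epsilon^2\ge1$ and $\Pi'\{\chi^2(f,p)\le\epsilon^2\}\ge e^{-c_1n\epsilon^2}$. Then, for every event $\mathcal E$ of the prior,*

$$
E_f\,\Pi'(\mathcal E\mid\mathbf y_1,\dots,\mathbf y_n)\le e^{-n\epsilon^2}+e^{(c_1+2)n\epsilon^2}\,\Pi'(\mathcal E). \tag{13}
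$$

*Moreover, for a constant $C$ depending only on $c_1$, $d$ and $\rho$,*

$$
E_f\,\Pi'\{H(p,f)\ge C\epsilon\mid\mathbf y_1,\dots,\mathbf y_n\}\le Ce^{-n\epsilon^2}.
$$

*Proof.* Write $\ell_p=\prod_i(p/f)(\mathbf y_i)$, and let $\Pi'_0$ be $\Pi'$ conditioned on $\{\chi^2(f,p)\le\epsilon^2\}$. Since $\int f^2/p=1+\chi^2(f,p)$, Jensen's inequality gives

$$
E_f\Big(\int\ell_p\,d\Pi'_0\Big)^{-1}\le\int E_f\,\ell_p^{-1}\,d\Pi'_0\le e^{n\epsilon^2}.
$$

By Markov's inequality, $\int\ell_p\,d\Pi'\ge e^{-(c_1+2)n\epsilon^2}$ outside an event of probability at most $e^{-n\epsilon^2}$. Fubini's theorem now gives (13).

Define $r$ by $r^d=\{1+(c_1+3)/\beta_2\}n\epsilon^2$. By (5), $\Pi'(m>r)\le Ce^{-(c_1+3)n\epsilon^2}$. There are at most $e^{Cr^d}$ hyperparameter values with $m\le r$. Apply Lemma 3 with $\eta=C'\epsilon$ to each of them, and let $\phi$ be the maximum of the resulting tests. If $C'$ is large enough, then $E_f\phi\le e^{-n\epsilon^2}$, and $E_p(1-\phi)\le e^{-(c_1+3)n\epsilon^2}$ for every $p$ in the model with $m\le r$ and $H(p,f)\ge\eta$. Therefore

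$$
E_f\,\Pi'\{H(p,f)\ge\eta\mid\mathbf y_1,\dots,\mathbf y_n\}\le2e^{-n\epsilon^2}+e^{(c_1+2)n\epsilon^2}\big\{\Pi'(m>r)+e^{-(c_1+3)n\epsilon^2}\big\},
$$

which is at most $Ce^{-n\epsilon^2}$. ∎

To prove Theorem 2, take $m=\lceil n^{1/(2\alpha+d)}\rceil$. Then $m^{-\alpha}\le\epsilon_n$ and $m^d\le2^dn\epsilon_n^2$. By (5), each $\xi$ with this value of $m$ has prior probability at least $e^{-Cm^d}$. For large $n$, Theorem 1 therefore gives

$$
\Pi\{\chi^2(f,p)\le C\epsilon_n^2\}\ge e^{-Cn\epsilon_n^2},
$$

uniformly over $f\in\mathcal F(\alpha,R)$. Lemma 4 proves the first assertion for large $n$, and enlarging $C$ covers the remaining values of $n$. The function $H^2(\cdot,f)$ is convex and bounded by two, so

$$
E_fH^2(\hat p_n,f)\le C\epsilon_n^2+Ce^{-n\epsilon_n^2}\le C\epsilon_n^2 .
$$

This proves the second assertion. ∎

### 3.3 Proof of Theorem 3

Put $k=m^2$, $\mathbf x_{\mathbf j}=(\mathbf j-\mathbf 1)/m$ and $m_n=(n/\log n)^{1/(2\alpha+d)}$. Then $\delta_n=m_n^{-\alpha}$ and $n\delta_n^2=m_n^d\log n$.

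*Part (i).* We modify the approximation argument of BJW. For $d\ge2$, some cubes $\tilde B_{\mathbf j}$ lie only partly in $\Delta_d$, so we use point values of $f$ as weights instead of cube probabilities. Put

$$
w^*_{\mathbf j}=f(\mathbf x_{\mathbf j})/Z,\qquad Z=\sum_{\mathbf j\in\mathcal J_m}f(\mathbf x_{\mathbf j}).
$$

The cubes with $|\mathbf j|\le m$ lie in $\Delta_d$, and there are $O(m^{d-1})$ others. Hence $Z=m^d\{1+O(m^{-\alpha})\}$. Uniform components $\pi_{\mathbf l}$ occur only when $|\mathbf j|>m$, so their total weight is $O(1/m)$. Every other component equals

$$
\pi_{\mathbf l}(\mathbf y)=\frac{(k+d-1)!}{(k-1)!}\Pr(\mathbf S=\mathbf l-\mathbf 1),
$$

where $\mathbf S$ consists of the first $d$ counts of a multinomial vector with parameters $k-1$ and $\mathbf y$. Since $E\|\lfloor\mathbf S/m\rfloor/m-\mathbf y\|\le C/m$, we obtain, uniformly in $\mathbf y$,

$$
\sum_{\mathbf j}w^*_{\mathbf j}\psi_{\mathbf j}(\mathbf y)=\{1+O(m^{-\alpha})\}\,Ef\big(\lfloor\mathbf S/m\rfloor/m\big)+O(1/m)=f(\mathbf y)+O(m^{-\alpha}).
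$$

Each $\psi_{\mathbf j}$ is bounded by $(k+d)^d$. The same approximation therefore holds for all weights $(1-\eta)\mathbf w^*+\eta\mathbf v$, where $\eta=m^{-2d-1}$ and $\mathbf v$ is any probability vector. As $f$ is bounded away from zero, these weights give $\chi^2(f,p)\le Cm^{-2\alpha}$ for large $m$. They form a set of volume $\eta^{N-1}/(N-1)!$, where now $N=|\mathcal J_m|\le m^d$.

For large $m$, the Dirichlet parameters $c_{\mathbf j}=MG_0(\tilde B_{\mathbf j})$ lie in $[cm^{-d},1]$. The density of the weights is then at least $\Gamma(M)\prod_{\mathbf j}c_{\mathbf j}$, so the set has probability at least $\exp(-Cm^d\log m)$. Taking $m=\lceil m_n\rceil$ and using (5), we get

$$
\tilde\Pi\{\chi^2(f,p)\le C\delta_n^2\}\ge e^{-Cn\delta_n^2} \tag{14}
$$

for large $n$. Lemma 4 proves (i).

*Part (ii).* We first show that, for any $f$ as in (i), the posterior excludes large values of $m$. We then construct an $f$ that is poorly approximated when $m$ is small.

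Fix $\mathbf j\in\mathcal J_m$. The indices in $\psi_{\mathbf j}$ are $\mathbf l=m(\mathbf j-\mathbf 1)+\mathbf 1+\mathbf r$ with $\mathbf r\in\{0,\dots,m-1\}^d$. At least $m^d/d!$ of them have $|\mathbf r|\le m-1$, and these satisfy $|\mathbf l|\le k+d-1$. For such $\mathbf l$, the density $\pi_{\mathbf l}$ has mean within $C/m$ of $\mathbf x_{\mathbf j}$ and coordinate variances at most $m^{-2}$. By Chebyshev's inequality, $\psi_{\mathbf j}$ gives mass at least $1/(2\,d!)$ to a ball of radius $C/m$ around $\mathbf x_{\mathbf j}$.

Suppose that the first $J=\lfloor cm^d\rfloor$ atoms in the stick-breaking representation of $G$ have total mass at least $1/2$. Then $\tilde p_{m,G}$ gives mass at least $1/(4\,d!)$ to a union of $J$ such balls. If $c$ is small, $f$ gives this union mass at most $1/(8\,d!)$. Since $H$ dominates the total variation distance, $H(\tilde p_{m,G},f)\ge1/(8\,d!)$.

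Minus the logarithm of the mass remaining after $J$ atoms has a gamma law with shape $J$ and rate $M$. Hence, for large $m$,

$$
\tilde\Pi\{H(p,f)<1/(8\,d!)\mid m\}\le\frac{(M\log2)^J}{J!}\le\exp(-cm^d\log m).
$$

For $m>C_0m_n$ and large $n$, this is at most $\exp(-cC_0^d\,n\delta_n^2)$, where $c$ does not depend on $C_0\ge1$. By (13) and (14), a sufficiently large $C_0$ gives

$$
E_f\,\tilde\Pi\{m>C_0m_n,\ H(p,f)<1/(8\,d!)\mid\mathbf y_1,\dots,\mathbf y_n\}\to0. \tag{15}
$$

Let $W_m$ be the linear span of the $\psi_{\mathbf j}$, so that $\dim W_m\le m^d$. It remains to find a strictly positive $\alpha$-Hölder density $f$ with

$$
\inf_{p\in W_m}\|p-f\|_1\ge c\,m^{-\alpha}\qquad\text{for all }m\ge1. \tag{16}
$$

Indeed, (16) gives $H(p,f)\ge\|p-f\|_1/2\ge c\,C_0^{-\alpha}\delta_n/2$ whenever $m\le C_0m_n$. Together with (15), this proves (ii).

Fix a cube inside $\Delta_d$ and a nonzero smooth function with integral zero, supported in the interior of the cube. Let $\varphi_{ij}$, for $1\le j\le2^{id}$, be its copies on the dyadic subcubes of generation $i$, all with the same supremum norm. With independent random signs $\sigma_{ij}$, put

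$$
f=d!+\eta\sum_{i\ge0}2^{-i\alpha}\sum_j\sigma_{ij}\varphi_{ij}.
$$

For a small fixed $\eta>0$, this is a density bounded away from zero. It is $\alpha$-Hölder because $\sum_i2^{-i\alpha}\min(1,2^ix)\le Cx^\alpha$ when $0<\alpha<1$.

Take $i$ with $2^i\ge48m$, put $D=2^{id}$, and condition on the signs of all other generations. Two sign vectors at Hamming distance $uD$ give densities at $L_1$-distance $u\,e_i$, where $e_i=c\,2^{-i\alpha}$. Call a sign vector *bad* if its density is within $e_i/16$ of some element of $W_m$, and choose one such element for each bad vector.

The chosen elements lie in a ball of $W_m$ of radius $2e_i$. This ball can be covered by $65^{m^d}$ balls of radius $e_i/16$. Two bad vectors whose elements lie in the same small ball give densities within $e_i/4$ of each other, so they differ in at most $D/4$ signs. By Hoeffding's inequality, a Hamming ball of radius $D/4$ has probability at most $e^{-D/8}$. Since $D\ge48m^d$,

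$$
\Pr\Big\{\inf_{p\in W_m}\|p-f\|_1\le e_i/16\Big\}\le65^{m^d}e^{-D/8}\le e^{-D/40}.
$$

Choose $i=i(m)$ with $48m\le2^i<96m$. By the Borel–Cantelli lemma, almost surely the bound in (16) holds for all large $m$. Letting $i\to\infty$ with $m$ fixed shows that, almost surely, $f$ belongs to none of the closed spaces $W_m$. Hence almost every choice of signs satisfies (16) for some $c>0$. ∎
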